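# A short proof of the convergence of stochastic normalized gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Xie and Li proved that stochastic normalized gradient descent (SNGD) finds an $\epsilon$-stationary point of a non-convex function with $\mathcal O(1/\epsilon^4)$ gradient computations, even when the Hessian may grow linearly with the gradient. Their proof, like the later ones known to us, controls the gradient along a step through a Gronwall-type inequality. We show that one linear inequality for one number is enough. The number is the largest value of the Hessian bound within one step of the current point. The resulting proof takes a few lines and uses no differential inequality and no exponential estimate. It keeps the original assumptions and the whole range of learning rates, and it halves the noise term. The guarantees for stagewise SNGD follow as well.

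**Keywords** non-convex problems, stochastic normalized gradient descent, $(L_0,L_1)$-smoothness, computation complexity

## 1 Introduction

Consider the stochastic optimization problem

$$\min_{w\in\mathbb R^d}F(w):=\mathrm E[f(w;a)],\tag{1}$$

where $a$ is a random sample and $F$ may be non-convex. Stochastic gradient descent moves against a mini-batch gradient $g_t$. SNGD [2] keeps only the direction of this vector:

$$w_{t+1}=w_t-\alpha\frac{g_t}{\|g_t\|}.\tag{2}$$

The main result of Zhao, Xie and Li [1] is that (2) has computation complexity $\mathcal O(1/\epsilon^4)$. They prove it for $L$-smooth functions [1, Theorem 1] and for functions with $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$ [1, Theorem 2].

The difficulty lies in the second case. To estimate the progress of a step, one needs a bound on the Hessian along it. This bound depends on the gradient along the step, which in turn depends on the Hessian. The usual remedy is to follow the gradient norm as a function of position and apply Gronwall's inequality. However, only the maximum of this function is needed, and the maximum can be bounded directly.

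This paper gives the following.

- We prove both convergence theorems of [1] from scratch. The Gronwall argument is replaced by the inequality $H\le L_0+L_1\|\nabla F(w)\|+H/2$.
- The noise terms $2\epsilon$ and $4\epsilon$ of [1] become $\epsilon$ and $2\epsilon$, with no extra step and no loss in the other constants. In the $L$-smooth case the new coefficient is optimal.
- We deduce the two theorems of [1] on stagewise SNGD from one telescoping sum.

## 2 Preliminary and related work

### 2.1 Preliminary

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and set $g/\|g\|=0$ when $g=0$. A point $w$ is $\epsilon$-stationary if $\|\nabla F(w)\|\le\epsilon$. For a random output this is required in expectation. Iteration complexity counts updates, and computation complexity counts sample gradients. The two function classes are those of [1].

**Definition 1.** Let $L>0$. A differentiable function $F$ is *$L$-smooth* if, for all $x,w$,
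$$F(x)\le F(w)+\nabla F(w)^{\mathrm T}(x-w)+\frac L2\|x-w\|^2.$$

**Definition 2.** Let $L_0>0$ and $L_1\ge0$. A twice differentiable function $F$ is *$(L_0,L_1)$-smooth* if, for all $w$,
$$\|\nabla^2F(w)\|\le L_0+L_1\|\nabla F(w)\|.$$

We use two facts from calculus. Suppose $F$ is twice differentiable and $\|\nabla^2F\|$ is at most a constant $H$ on the segment from $w$ to $x$. Then:

- $\|\nabla F(x)-\nabla F(w)\|\le H\|x-w\|$, by the mean value inequality [4, Theorem 5.19].
- $F(x)\le F(w)+\nabla F(w)^{\mathrm T}(x-w)+\frac H2\|x-w\|^2$, by Taylor's theorem [4, Theorem 5.15].

Neither fact requires the Hessian to be continuous.

### 2.2 Related work

Hazan et al. [2] analyzed SNGD for locally quasi-convex problems. Non-convex analyses, with momentum [5, 6] or without it [1, 7], combine a quadratic upper bound on $F$, a lower bound on $\nabla F(w)^{\mathrm T}g/\|g\|$, and a telescoping sum. We keep this outline, and the decomposition in (6) below is the one used in [1]. Cutkosky and Mehta [5] and Yang et al. [8] showed that noise can prevent SNGD from converging when the batch is small.

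Definition 2 is due to Zhang et al. [3], who bounded nearby gradients by Gronwall's inequality [3, Lemma 9]. The proof in [1] takes the same route. Li et al. [10] worked with an effective smoothness constant on a ball, for more general Hessian bounds. Vankov et al. [11, Lemma 2.5] obtained sharp exponential estimates by integrating a differential inequality.

The shortest derivations of a local smoothness bound that we know are those of Dvinskikh et al. [12, Remark 3] and Lobanov [13, Appendix A.1]. Both invoke Gronwall's inequality. The latter has the same radius and constants as our Lemma 2, so the statement of that lemma is not new.

Other work adopts a local Lipschitz bound on the gradient as the definition of the class, as proposed in [9]. In that setting, Liang and Luo [14] determined the optimal complexity and showed that SNGD attains it. To apply such results under Definition 2, one must first derive the local bound.

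The device in our proof of Lemma 2 is to bound a maximum in terms of a fraction of itself. It is classical, and we borrow it from the elementary uniqueness proof for differential equations [4, Chapter 5, Exercise 26]. Our contribution is the observation that it gives the theorem of [1] with no loss in the constants or in the range of learning rates.

## 3 Convergence of SNGD

Algorithm 1 states the method.

> **Algorithm 1** SNGD
>
> Input: $w_0,\alpha,b,T$.
>
> For $t=0,\dots,T-1$: draw $b$ fresh independent samples, let $g_t$ be the average of their gradients at $w_t$, and apply (2).
>
> Output: $\bar w$, drawn uniformly from $w_0,\dots,w_T$.

In the analysis, $w_{T+1}$ denotes the result of one more step. Each $F(w_t)$ is a bounded random variable, because $F$ is continuous and $\|w_t-w_0\|\le t\alpha$.

**Assumption 1.** For all $w$, we have $F(w)\ge0$, and the stochastic gradient $\nabla f(w;a)$ has mean $\nabla F(w)$ and variance $\mathrm E\|\nabla f(w;a)-\nabla F(w)\|^2\le\sigma^2$.

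Throughout, Assumption 1 holds, $\epsilon>0$, and $b\ge\sigma^2/\epsilon^2$. A mini-batch gradient $g$ at a fixed point $w$ has mean $\nabla F(w)$ and variance at most $\sigma^2/b\le\epsilon^2$. Jensen's inequality therefore gives

$$\mathrm E\|g\|\ge\|\nabla F(w)\|,\qquad \mathrm E\|g-\nabla F(w)\|\le\epsilon.\tag{3}$$

The following estimate for one step serves both function classes.

**Lemma 1.** Fix $w$ and $\alpha>0$. Suppose a number $H$ satisfies

$$F(x)\le F(w)+\nabla F(w)^{\mathrm T}(x-w)+\frac{H\alpha^2}2\qquad\text{whenever }\|x-w\|\le\alpha.\tag{4}$$

Let $g$ be a mini-batch gradient at $w$, and let $w_+=w-\alpha g/\|g\|$. Then

$$\|\nabla F(w)\|\le\frac{\mathrm E[F(w)-F(w_+)]}\alpha+\frac{H\alpha}2+\epsilon.\tag{5}$$

*Proof.* Put $u=g/\|g\|$. By (4) and $\|u\|\le1$,

$$\frac{F(w)-F(w_+)}\alpha+\frac{H\alpha}2\ \ge\ \nabla F(w)^{\mathrm T}u\ =\ \|g\|-(g-\nabla F(w))^{\mathrm T}u\ \ge\ \|g\|-\|g-\nabla F(w)\|.\tag{6}$$

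Take expectations and use (3). ∎

**Theorem 1.** If $F$ is $L$-smooth, then for every $\alpha>0$ and $T\ge0$, Algorithm 1 satisfies

$$\mathrm E\|\nabla F(\bar w)\|=\frac1{T+1}\sum_{t=0}^T\mathrm E\|\nabla F(w_t)\|\le\frac{F(w_0)}{\alpha(T+1)}+\frac{L\alpha}2+\epsilon.\tag{7}$$

In particular, $\alpha=2\epsilon/L$ and $T=\lceil LF(w_0)/(2\epsilon^2)\rceil$ give $\mathrm E\|\nabla F(\bar w)\|\le3\epsilon$.

*Proof.* Condition (4) holds with $H=L$. Apply (5) conditionally on $w_t$, take expectations, and average over $t=0,\dots,T$. The function values telescope to $F(w_0)-\mathrm EF(w_{T+1})\le F(w_0)$. ∎

For an $(L_0,L_1)$-smooth function, it remains to find $H$.

**Lemma 2.** If $F$ is $(L_0,L_1)$-smooth and $\alpha L_1\le1/2$, then at every $w$ condition (4) holds with some $H\le2(L_0+L_1\|\nabla F(w)\|)$.

*Proof.* Since $\nabla F$ is continuous, we can define

$$H=\max_{\|x-w\|\le\alpha}\big(L_0+L_1\|\nabla F(x)\|\big)<\infty.$$

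On this ball $\|\nabla^2F\|\le H$. So Taylor's theorem gives (4), and the mean value inequality gives $\|\nabla F(x)\|\le\|\nabla F(w)\|+\alpha H$ throughout the ball. Hence

$$H\le L_0+L_1\big(\|\nabla F(w)\|+\alpha H\big)\le L_0+L_1\|\nabla F(w)\|+\frac H2.\tag{8}$$

Subtract $H/2$ from both sides. ∎

**Theorem 2.** If $F$ is $(L_0,L_1)$-smooth, then for every $\alpha>0$ with $\alpha L_1\le1/2$ and every $T\ge0$, Algorithm 1 satisfies

$$\mathrm E\|\nabla F(\bar w)\|=\frac1{T+1}\sum_{t=0}^T\mathrm E\|\nabla F(w_t)\|\le\frac{2F(w_0)}{\alpha(T+1)}+2L_0\alpha+2\epsilon.\tag{9}$$

In particular, if $\alpha=\epsilon/L_0$ lies in this range and $T=\lceil L_0F(w_0)/\epsilon^2\rceil$, then $\mathrm E\|\nabla F(\bar w)\|\le6\epsilon$.

*Proof.* Lemma 2 gives $H\alpha/2\le L_0\alpha+\frac12\|\nabla F(w)\|$. Substituting this into (5) and rearranging,

$$\|\nabla F(w)\|\le\frac{2\,\mathrm E[F(w)-F(w_+)]}\alpha+2L_0\alpha+2\epsilon.\tag{10}$$

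Average along the iterates and telescope as in Theorem 1. ∎

Take $b=\lceil\sigma^2/\epsilon^2\rceil$ and rescale $\epsilon$ by a constant. Both theorems then give iteration complexity $\mathcal O(1/\epsilon^2)$ and computation complexity $\mathcal O(1/\epsilon^4)$. This completes the proof of the main result.

**Remark 1 (relation to the statements in [1]).** The bounds in [1] have noise terms $2\epsilon$ and $4\epsilon$, and final accuracies $4\epsilon$ and $8\epsilon$. Unbiasedness, which we state explicitly, is used there in computing the mini-batch variance. If one assumes only $\mathrm E\|g-\nabla F(w)\|\le\epsilon$, then $\mathrm E\|g\|\ge\|\nabla F(w)\|-\epsilon$, and our proof returns exactly the constants of [1].

**Remark 2 (an index in [1]).** The bounds in [1] are printed with $F(w_1)$, although the sum in their proofs produces $F(w_0)$. The correction is necessary. Take $F(w)=Lw^2/2$ on $\mathbb R$, exact gradients, and $w_0=(T+1)\alpha$. The average gradient norm is $L\alpha(T+2)/2$, which equals the sum of the first two terms on the right of (7). Replacing $F(w_0)$ by the smaller value $F(w_1)$ thus makes the bound false for small $\epsilon$.

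**Remark 3 (sharpness).** The term $\epsilon$ in (7) cannot be replaced by $c\epsilon$ with $c<1$. The following example is in the spirit of [5, 8]. Let $F(w)=\sqrt{1+w^2}$, which is $1$-smooth. Let $f(w;a)=(1+\sigma a)F(w)$, where $a$ is a uniform random sign and $\sigma>1$. Take $b=1$, $\epsilon=\sigma$ and $w_0=\alpha/2$.

The iterates form a simple symmetric random walk on $\alpha/2+\alpha\mathbb Z$. Thus $|w_t|\to\infty$ in probability, and $\mathrm E|F'(w_t)|\to1$. A bound with $c\epsilon$ would imply $1\le\alpha/2+c\sigma$. Letting $\alpha\to0$ and $\sigma\to1$ gives $c\ge1$.

## 4 Stagewise stochastic normalized gradient descent

The method S-SNGD of [1] changes the learning rate between stages. It is restated in Algorithm 2.

> **Algorithm 2** S-SNGD
>
> Input: $\tilde w_0$, $b$, $T$, $S>0$, weights $0<p_1\le\dots\le p_T$, and learning rates $\alpha_t$ such that each $M_t=S/\alpha_t$ is a positive integer.
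>
> For $t=0,\dots,T-1$: starting from $w_{t,0}=\tilde w_t$, take $M_t$ steps of SNGD with learning rate $\alpha_t$. Set $\tilde w_{t+1}=w_{t,M_t}$, and draw $\bar w_{t+1}$ uniformly from $w_{t,0},\dots,w_{t,M_t-1}$.
>
> Output: $\bar w=\bar w_t$ with probability $p_t/P$, where $P=\sum_{t=1}^Tp_t$.

The next statement contains [1, Theorems 3 and 4], again with half the noise term.

**Theorem 3.** Suppose $0\le F\le\delta$ and one of the following holds:

1. $F$ is $L$-smooth. In this case put $(c,K)=(1,L/2)$.
2. $F$ is $(L_0,L_1)$-smooth and $\alpha_tL_1\le1/2$ for all $t$. In this case put $(c,K)=(2,2L_0)$.

Then Algorithm 2 satisfies

$$\mathrm E\|\nabla F(\bar w)\|\le\frac{c\,\delta p_T}{SP}+\frac KP\sum_{t=1}^Tp_t\alpha_{t-1}+c\epsilon.$$

*Proof.* Let $D_t=\delta-\mathrm EF(\tilde w_t)\in[0,\delta]$. Over the stage from $\tilde w_{t-1}$ to $\tilde w_t$, average (5) with $H=L$ in the first case and (10) in the second. Since $M_{t-1}\alpha_{t-1}=S$,

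$$\mathrm E\|\nabla F(\bar w_t)\|\le\frac cS(D_t-D_{t-1})+K\alpha_{t-1}+c\epsilon.$$

Multiply by $p_t/P$ and sum over $t$. With $p_0=0$, the claim follows from

$$\sum_{t=1}^Tp_t(D_t-D_{t-1})\le\sum_{t=1}^T(p_tD_t-p_{t-1}D_{t-1})=p_TD_T\le p_T\delta.\qquad∎$$

## 5 Comparison with existing proofs

For $L$-smooth functions, the proof in [1] is already short. Ours has about the same length. It replaces a triangle inequality by the first inequality in (3), and so pays for the noise once instead of twice.

The simplification is in the $(L_0,L_1)$-smooth theorem. The table lists what each argument needs in order to pass from Definition 2 to a bound of the form (4), apart from the Taylor estimate common to all of them.

| Argument | Quantity bounded | Relation derived | How it is solved | Remaining work |
|---|---|---|---|---|
| [1, 3] | Gradient norm, as a function on the segment | Integral inequality | Gronwall's inequality | Estimate exponential factors |
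| [11] | Integral of the Hessian bound, as a function on the segment | Differential inequality | Integrate a regularized logarithmic derivative | Estimate $e^s-s-1$ |
| [12] | Gradient norm, as a function on the segment | Differential inequality, almost everywhere | Gronwall's inequality | Estimate an exponential factor |
| Lemma 2 | One number $H$ | Linear inequality (8) | Subtract $H/2$ | None |

A self-contained version of the earlier arguments must include a proof of Gronwall's inequality or an equivalent integration. It must also justify integrating the Hessian or differentiating the gradient norm. Lemma 2 needs none of this. It uses only the existence of a maximum and the two facts for a *constant* Hessian bound in Subsection 2.1.

The exponential estimates do say more about the function class. They hold at every distance, whereas the first inequality in (8) is informative only for $\alpha L_1<1$. The convergence theorem assumes $\alpha L_1\le1/2$, so it does not use this extra information.

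## 6 Conclusion

The convergence of SNGD under $(L_0,L_1)$-smoothness follows from the same one-step estimate as in the $L$-smooth case, together with one linear inequality for the largest Hessian bound on a ball. This proves all four convergence theorems of [1], with the index corrected as in Remark 2, under the original hypotheses and with half the noise term.
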